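# What Does Recombination Buy? A Sharp Sample Threshold for Federated Learning without Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Although Federated Model Recombination (FedMR), which shuffles layers among $K$ models instead of averaging them, is reported to generalize much better than Federated Averaging (FedAvg), this advantage has had only a heuristic explanation. This paper proves such an advantage and determines its size. We study training with Gaussian gradient noise, in the long run and at small step size. For every smooth non-convex loss we identify the limiting law of FedMR. When minima are non-degenerate, recombination amplifies the preference for flat ones exponentially in $K$. Our main result concerns two-layer networks of width $h$ that learn a teacher with $s$ neurons in dimension $d$, with no regularizer and any division of the data among clients. For $d\ge200s$ and $h\le Kd^2/30$, FedMR recovers the teacher exactly, as the noise vanishes, from $\Theta(sd+h/K)$ samples. When the width term dominates, the threshold is $(1+o(1))h/K$. FedAvg behaves like the case $K=1$, however many clients it averages. Finer shuffling lowers the threshold further: if neurons are shuffled individually, two models and $O(sd)$ samples suffice at every width, while the test error of FedAvg on the same data grows at least like $\sqrt h$.

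**Keywords:** Federated Learning, Model Recombination, Implicit Bias, Sample Complexity

## 1 Introduction

Most Federated Learning (FL) methods end each round by averaging the local models [15]. Hu et al. [10] asked whether this is necessary and proposed FedMR. Its server keeps $K$ models, permutes each layer among them after local training, and averages only for deployment. In their experiments FedMR beats FedAvg even on IID data, and coarser shuffling works less well. They suggest that recombination drives all models into a common flat area, which generalizes well.

Their analysis covers strongly convex losses, where there is only one minimum to select. The suggested mechanism is also far from obvious. A permutation changes neither the mean of the models nor their spread around it, so nothing visibly pulls them together. Moreover, flatness does not in general imply generalization [19]. The question left open is therefore *which solutions recombination selects, and whether they can be learned from fewer samples than those selected by aggregation.*

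We answer both parts for noisy training in equilibrium. The main contributions are as follows:

- We show that FedMR samples the Gibbs measure of the average loss of all models that can be assembled from its layers (Theorem 1). This gives consensus and an explicit flatness criterion (Corollary 1).
- We prove that recombining $K$ models divides the sample cost of overparameterization by $K$ in two-layer networks. The models switch off the redundant neurons and agree on the order of the others, so their average is the teacher (Theorem 2).
- We prove a converse with the same leading constant. It also applies to FedAvg with any number of clients and any noise level (Theorem 3).
- We determine the effect of granularity. If the hidden layer is shuffled in $g$ slices, the factor $K$ becomes $1+g(K-1)$.

## 2 Related Work

Earlier work falls into four categories.

*Shuffling-based methods* include FedMR [10], parameter-wise shuffling in WASH [7], and permutation routing across model copies [11]. The evidence that they improve generalization is experimental. The idea that recombination favors parts that work with many partners is the mixability theory of Livnat et al. [14].

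*Flatness-based analyses* describe the drift of SGD along a manifold of minima [13]. Gu et al. [8] show that long local phases strengthen this drift for Local SGD. These results are local and give no recovery threshold. Replicas coupled by an explicit attraction are known to favor wide minima [2].

*Variational methods* use Langevin dynamics in which each block of parameters sees an average over the other blocks [1, 12]. The particle system of Du et al. [6] has the same drift as the limit in Theorem 1, and they analyze it for strongly convex potentials. Thus the energy in Theorem 1 has a precedent. What we add is that FedMR realizes it, and an analysis of its low-temperature behavior for networks.

*Volume-based analyses* explain generalization by the fraction of parameters that represent the teacher. For one two-layer network, switching off the redundant neurons imposes $h+sd$ constraints. This count appears in singular learning theory [18]. It also underlies the closest earlier result, by Buzaglo et al. [4], who show that a random interpolating classifier with quantized weights generalizes from $O(sd+h)$ samples at fixed precision and accuracy. Explicit norm control gives width-free bounds on approximate generalization [16].

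We know of no earlier proof that shuffling needs fewer samples than averaging. Our results show that shuffling alone reduces the width term in $sd+h$ and can remove it.

## 3 Motivation

### 3.1 Intuition

**Comparison between aggregation and recombination.** FedAvg must make one model fit the data. FedMR reassembles its models in every round, so it must make every combination of its layers fit. Under weak noise, each method settles where its own requirement imposes the fewest constraints.

**Intuition of the threshold.** Consider $K$ hidden layers, $K$ output layers (heads), and $m$ samples. Representing the teacher costs $K(h+sd)$ constraints. Each head is fixed, and each hidden layer contains the $s$ teacher neurons. The other neurons are free because their output weights vanish.

The models could instead memorize the data with a common dense head. Agreement of the heads costs $(K-1)h$ constraints, and each hidden layer must solve $m$ equations. The teacher is cheaper when
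$$K(h+sd)<(K-1)h+Km,\qquad\text{that is,}\qquad m>sd+h/K .$$
The data constrain the population $K$ times, while the freedom to choose a dense head is gained only once.

This count is only a heuristic. The solution set is singular, since neurons can coincide, cancel, or have small weights at many scales. The proof must bound all such configurations together.

## 4 Recombination Dynamics

### 4.1 Overview

A model is a point $\theta$ of a compact box $\Theta$ whose coordinates are partitioned into $n$ *segments*. In FedMR the segments are the layers. The server holds a *population* $\boldsymbol\theta=(\theta^1,\dots,\theta^K)$. Each round has three steps.

- **Step 1 (Dispatching).** Each model is sent to a random client.
- **Step 2 (Local training).** The client performs $E$ updates $v\leftarrow v-\eta\nabla\ell(v)+\sqrt{2\eta T}\,\xi$. Here $\ell$ is a minibatch loss, the vectors $\xi$ are independent standard Gaussians, and $T>0$ is the *temperature*.
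- **Step 3 (Recombination).** The server reflects each coordinate back into its interval. It then applies an independent uniform permutation to the $K$ copies of each segment.

The deployed model is $\bar\theta=\frac1K\sum_k\theta^k$. This is the algorithm of [10] with Gaussian noise and bounded parameters. FedAvg instead sends one model to $K$ clients, averages the results, and reflects the average. The case $n=1$ is the independent training baseline (Indep) of [10].

### 4.2 Convergence Analysis

**Assumption 4.1.** There are finitely many sample losses. They are smooth on the whole parameter space, with derivatives of polynomial growth.

**Assumption 4.2.** In each round, clients and minibatches are drawn from a fixed law, independently of the past and of the Gaussian noise. Each minibatch loss has expectation $f$, the global training loss.

Assumption 4.2 holds for any division of the data if clients are drawn in proportion to their data size. A client may receive several models.

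A *hybrid* takes each segment from one of the $K$ models. Define
$$U(\boldsymbol\theta)=\frac{K}{K^n}\sum_{k_1,\dots,k_n}f(\theta^{k_1}_1,\dots,\theta^{k_n}_n),\qquad \pi_{K,T}(d\boldsymbol\theta)\propto e^{-U(\boldsymbol\theta)/T}d\boldsymbol\theta\quad\text{on }\Theta^K .$$

**Theorem 1 (Limiting law).** *Let Assumptions 4.1 and 4.2 hold, and fix $K,E,T$. From every initialization, the population of FedMR converges in total variation to a unique stationary law. As $\eta\to0$, this law converges weakly to $\pi_{K,T}$. The same holds for FedAvg, with limit $\pi_{1,T/K}$.*

In this limit, averaging more clients only lowers the temperature, whereas recombining more models changes the energy.

**Corollary 1 (Consensus and flatness).** *Suppose that $f$ has finitely many global minimizers in $\Theta$, all interior with positive definite Hessian, and that any two differ in at least two segments. As $T\to0$, $\pi_{K,T}$ concentrates on populations in which all models equal the same minimizer. A minimizer with Hessian $H$ and diagonal blocks $H_{11},\dots,H_{nn}$ has limiting probability proportional to*
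$$(\det H)^{-1/2}\prod_{i=1}^n(\det H_{ii})^{-(K-1)/2}.$$

FedAvg has only the first factor. Appendix A proves both statements. The minima of overparameterized networks are degenerate, so they need a different argument.

## 5 Generalization Results

### 5.1 Settings

**Model settings.** Let $\sigma(t)=\log(1+e^{t+b})$ be the softplus function with a fixed offset $b\ne0$. Let $W\subset\mathbb R^d$ be a compact box. The network is
$$F_\theta(x)=\sum_{j=1}^h a_j\,\sigma(w_j\cdot x),\qquad \theta=(a,w)\in[-R,R]^h\times W^h .$$

**Data settings.** The teacher is $F^\star(x)=\sum_{i=1}^s\alpha_i\sigma(z_i\cdot x)$ with $1\le s\le h$. The $z_i$ are distinct interior points of $W$, and the $\alpha_i$ are distinct with $0<|\alpha_i|<R$. The clients hold $m$ samples in total, and
$$f(\theta)=\frac1{2m}\sum_{i=1}^m\big(F_\theta(x_i)-F^\star(x_i)\big)^2 .$$
All statements hold for Lebesgue-almost every $(x_1,\dots,x_m)$, simultaneously for all teachers. The inputs need not be independent or identically distributed.

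**Partition settings.** The head $a$ is one segment. The hidden neurons $w_j$ are divided into $g$ equal *slices*, each of which is a segment. FedMR is the case $g=1$, and we take $g=1$ when $K=1$. Put
$$M=1+g(K-1).$$
Thus $M=K$ for FedMR. By Theorem 1, FedAvg corresponds to $M=1$.

**Error measures.** For an injection $\iota:[s]\to[h]$, let $a^\iota$ have entry $\alpha_i$ at position $\iota(i)$ and zeros elsewhere. Define
$$\mathcal D(\boldsymbol\theta)=\min_\iota\max_k\Big(|a^k-a^\iota|+\max_i|w^k_{\iota(i)}-z_i|\Big),\qquad \mathrm{err}(\boldsymbol\theta)=\sup_{|x|\le1}|F_{\bar\theta}(x)-F^\star(x)| .$$
Small $\mathcal D$ means that all models hold the teacher neurons at the same positions and have switched off the others. In particular, $\mathrm{err}\le C\mathcal D$.

### 5.2 Performance Comparison

**Theorem 2 (Recovery).** *Let $0<\gamma\le\frac12$, $d\ge50s/\gamma^2$ and $h\le Md^2/30$. Suppose that*
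$$m\ \ge\ (1+2\gamma)\frac hM+\frac{5sd}\gamma .$$
*Then there is a constant $C$, independent of $T$, such that for all $0<T\le1$,*
$$\mathbb E_{\pi_{K,T}}\big[\mathcal D^2+\mathrm{err}^2\big]\le CT .$$
*The conclusion also holds for every finer partition into segments.*

**Theorem 3 (Failure).**

*(i) Suppose that $m\le d^2/8$ and $(1+8/d)\,m+s+2\le h/M$. Then no choice of temperature gives recovery:*
$$\lim_{\delta\to0}\ \sup_{T>0}\ \pi_{K,T}(\mathrm{err}\le\delta)=0 .$$

*(ii) Fix the data, with $m+1\le d^2/8$. For almost every test input $x_0$ there is a constant $C$ such that, for all large $h$ and all $T,\delta>0$,*
$$\pi_{1,T}\big(|F_\theta(x_0)-F^\star(x_0)|\le\delta\sqrt h\big)\le C\delta .$$

Appendix B contains the proofs.

No method can recover all teachers from $m<s(d+1)$ samples, because a continuous map from an open subset of $\mathbb R^{s(d+1)}$ to $\mathbb R^m$ is then not injective. Taking $\gamma=\frac12$, we conclude that for $d\ge200s$ and $h\le Md^2/30$ the sample complexity of exact recovery is
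$$\Theta(sd+h/M).$$
If also $sd=o(h/M)$, we may let $\gamma\to0$ slowly. The two theorems then place the threshold at $(1+o(1))\,h/M$.

| Method | $M$ | Samples for exact recovery |
|---|---|---|
| FedAvg with any number of clients, or one model of Indep | $1$ | $\Theta(sd+h)$ |
| FedMR with $K$ models | $K$ | $\Theta(sd+h/K)$ |
| $g$ slices, $K\ge2$ | $1+g(K-1)$ | $\Theta(sd+h/(gK))$ |
| Neuron-wise shuffling, $K\ge2$ | $>h$ | $\Theta(sd)$ |

### 5.3 Impacts of the Design Choices

**Impacts of activated clients.** Fix $d\ge200s$ and $m=12sd$. At every width, FedMR with $K\ge h/d$ recovers the teacher. On the same data, the error of FedAvg at a test point is at least of order $\sqrt h$, for every $K$ and $T$. Both methods transmit $2K$ models per round.

**Impacts of partitioning.** With $g=h$ and $K=2$, Theorem 2 needs only $10sd+2$ samples and places no restriction on the width. The same holds for parameter-wise shuffling. This agrees with the finding of [10] that finer partitions perform better, and it predicts further gains from splitting a layer.

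### 5.4 Discussions

**Label noise.** Theorem 2 persists if the label vector is perturbed by at most $\sqrt T$ in norm. The perturbed energy lies between $U/2-CT$ and $2U+CT$, which changes the last step of the proof only by constants.

**Limitations.** The results concern the limit of many rounds followed by $\eta\to0$, with $E$ fixed and with injected noise. We give no bound on the number of rounds, which may be very large, and the constants depend on the data and dimensions. The limit removes client drift, as well as the regularization that long local phases can give FedAvg [8]. Neither method uses an explicit penalty. Theorem 1 allows any smooth architecture, but Theorems 2 and 3 cover one hidden layer and a scalar output.

## 6 Conclusion

Recombination requires every combination of the stored layers to fit the data. Under weak noise this requirement produces consensus, favors flat minima, and removes redundant neurons. For two-layer networks it divides the sample cost of width by $1+g(K-1)$, while averaging leaves that cost unchanged. Finite-time guarantees and deeper networks remain open.

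## Appendix A. Proof of the Limiting Law

### A.1 Proof of Theorem 1

**Ergodicity.** The last Gaussian increment of a round gives the trained population a density that is bounded below on $\Theta^K$, uniformly in the starting point. Recombination preserves Lebesgue measure. Doeblin's condition therefore holds, and the chain converges in total variation to a unique stationary law $\mu_\eta$.

A round ends with a uniform element of the group $\mathfrak S=(S_K)^n$ of recombinations. Hence $\mu_\eta$ is $\mathfrak S$-invariant.

**The limiting equation.** Reflecting $\Theta^K$ across its faces gives a torus. Let $G$ be a smooth function on this torus that is invariant under the reflections and under $\mathfrak S$. Step 3 does not change $G$.

By Assumption 4.1, the increment of each model in Step 2 is
$$-\eta\sum_{e=1}^E\nabla\ell_e(\theta^k)+\sqrt{2\eta T}\sum_{e=1}^E\xi_e+O(\eta^{3/2})$$
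in every $L^p$ with $p<\infty$, uniformly in $\theta^k\in\Theta$. Put $S(\boldsymbol\theta)=\sum_kf(\theta^k)$. Taylor expansion, Assumption 4.2 and stationarity give
$$\int(T\Delta G-\nabla S\cdot\nabla G)\,d\mu_\eta=O(\sqrt\eta).$$
The group $\mathfrak S$ acts orthogonally and preserves $G$ and $\mu_\eta$. We may therefore replace $S$ by its average over $\mathfrak S$, which is $U$. Every weak limit point $\mu$ of $\mu_\eta$ thus satisfies
$$\int(T\Delta G-\nabla U\cdot\nabla G)\,d\mu=0. \tag{1}$$
Since $U$ and $\mu$ are $\mathfrak S$-invariant, averaging over $\mathfrak S$ extends (1) to all smooth reflection-invariant $G$.

**Uniqueness.** Spread $\mu$ and the vector measure $\nabla U\,\mu$ over the torus by reflection, obtaining $\tilde\mu$ and $j$ with $|j|\le C\tilde\mu$. Equation (1) says that $T\Delta\tilde\mu+\operatorname{div}j=0$.

Mollify this equation and test it against the mollified density $u_\delta$. This gives $\|\nabla u_\delta\|_2\le C\|u_\delta\|_2$. Now use $\|u_\delta\|_1=1$ and the interpolation inequality $\|u\|_2\le\beta\|\nabla u\|_2+C_\beta\|u\|_1$ with small $\beta$. It follows that $u_\delta$ is bounded in $H^1$.

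So $\tilde\mu$ has a density $u\in H^1$, and $\int(T\nabla u+u\nabla U)\cdot\nabla G=0$ for all $G\in H^1$. The reflected $U$ is Lipschitz, so we may take $G=ue^{U/T}$. This yields $\int e^{-U/T}|\nabla G|^2=0$. Hence $\mu=\pi_{K,T}$, and compactness gives the convergence.

For FedAvg the increment is the mean of $K$ increments with independent Gaussian noise. The same proof applies to one model at temperature $T/K$. ∎

### A.2 Proof of Corollary 1

A population minimizes $U$ exactly when all its hybrids minimize $f$. If two of its models differed, two hybrids would differ in exactly one segment, which is excluded. So the minimizers of $U$ are the stated consensus populations.

Near one of them, write $\theta^k=\theta^\star+v/\sqrt K+e^k$ with $\sum_ke^k=0$. This decomposition is orthogonal. The segments of a uniformly random hybrid are independent, so the quadratic part of $U$ is
$$\tfrac12v^\top Hv+\tfrac12\sum_{i,k}(e_i^k)^\top H_{ii}\,e_i^k .$$
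Its Hessian determinant is $\det H\prod_i(\det H_{ii})^{K-1}$. Laplace's method finishes the proof. ∎

## Appendix B. Proof of the Sample Threshold

### B.1 Notations

Write $\varphi(w)=(\sigma(w\cdot x_i))_{i\le m}$ and $y=\sum_i\alpha_i\varphi(z_i)$. For a hidden layer $w$, let $\Phi(w)$ have columns $\varphi(w_j)$. Let $A\in[-R,R]^{h\times K}$ have the heads as its columns. For $I\subset[h]$, $\Phi_I$ keeps the columns in $I$ and $A_I$ keeps the rows in $I$. The slices are $I_1,\dots,I_g$.

Matrix norms are Frobenius norms, and $\langle v\rangle=(1+|v|^2)^{1/2}$. Put
$$\mathcal A=\{a^\iota\},\qquad\rho(A)=\min_\iota\|A-a^\iota\mathbf 1^\top\|,\qquad\lambda=d/4,\qquad\kappa=M/g=K-1+1/g .$$
Note that $\kappa\ge\max(1,K/2)$. Throughout, $0<\varepsilon\le1$. Constants may depend on the fixed problem, but never on $\varepsilon$, $T$ or $A$.

Let $t_j$ be independent $\chi^2_\lambda$ variables, so that $\mathbb Ee^{-t_j|v|^2/2}=\langle v\rangle^{-\lambda}$. For a matrix $B$ with $K$ columns and rows indexed by $I\subset[h]$, define
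$$\psi_q(B)=\mathbb E\det\big(\mathrm{Id}+B^\top\operatorname{diag}(t)B\big)^{-q/2},\qquad\Lambda_q(B)=\prod_{c=1}^g\psi_q(B_{I\cap I_c})^\kappa .$$
A matrix with no rows has $\psi_q=1$. Finally, $m_0$ denotes an integer with $m_0\le\min(m,d^2/8)$, and $\mathbb R^{m_0}\subset\mathbb R^m$ is spanned by the first $m_0$ coordinates.

### B.2 Key Lemmas

The proof of part (i) of the first lemma uses Sontag's dimension argument [17].

**Lemma B.1 (Generic inputs).** *Let $d\ge2$. The following hold for almost all inputs.*

*(i) Let $m>7sd$, and let $w_1,\dots,w_l$ be distinct with $l\le2s$. If*
$$\sum_j\big(c_j\varphi(w_j)+D\varphi(w_j)v_j\big)+D^2\varphi(w_1)[u,u']=0,$$
*then all $c_j$ and $v_j$ vanish, and $u=0$ or $u'=0$.*

*(ii) For every $\chi\in C_c^\infty(\mathbb R^d)$, we have $\big|\int e^{\mathrm i\,\xi\cdot\varphi(w)}\chi(w)\,dw\big|\le C\langle\xi\rangle^{-\lambda}$ for all $\xi\in\mathbb R^{m_0}$.*

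*Proof.* (i) We first show that the functions $t\mapsto t^r\sigma^{(r)}(\beta t)$, for $\beta\in\mathbb R$ and $r\in\{0,1,2\}$, are linearly independent. Their derivatives extend meromorphically. For $\beta\ne0$, these have poles of orders $1,2,3$ at $t=(-b+\mathrm i\pi)/\beta$. Since $b\ne0$, no other $\beta$ gives a pole there. So a linear relation can involve only $\beta=0$, where the functions are non-zero multiples of $1,t,t^2$.

Restricting to generic lines through the origin now shows that
$$G_p(x)=\sum_j\big(c_j\sigma(w_j\cdot x)+(v_j\cdot x)\sigma'(w_j\cdot x)\big)+(u\cdot x)(u'\cdot x)\sigma''(w_1\cdot x)$$
is not identically zero whenever $p=(w,c,v,u,u')$ violates the conclusion. These parameters $p$ form an open set of dimension at most $2s(2d+1)+2d\le7sd$.

Suppose $G_p(x_i)=0$ for all $i$. By analyticity, for each $i$ some $x$-derivative of $G_p$, possibly of order zero, vanishes at $x_i$ and has non-zero gradient there. So $(p,x_1,\dots,x_m)$ lies in one of countably many submanifolds of codimension $m$. These have dimension less than $md$, so their projections to the inputs are null.

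(ii) Almost surely, any $d$ or fewer inputs are linearly independent. Fix $S\subset[m_0]$ with $|S|>d$. Where all $\zeta_i\ne0$ and the $x_i$ span $\mathbb R^d$, the map
$$(\zeta_i,x_i)_{i\in S}\mapsto\sum_{i\in S}\zeta_ix_ix_i^\top$$
is a submersion into the symmetric matrices. Indeed, $\sum_i\zeta_ix_i\dot x_i^\top$ can be any matrix. Symmetric matrices of rank $r\le d/2$ have codimension $\binom{d-r+1}2>d^2/8\ge|S|$. Their preimage therefore projects to a null set of inputs. So almost surely every such sum has rank greater than $d/2$.

Now let $\xi\ne0$ have support $S$. At a critical point of $\xi\cdot\varphi$ we have $\sum_{i\in S}\xi_i\sigma'(w\cdot x_i)x_i=0$. Since $\sigma'>0$, this forces $|S|>d$. Since $\sigma''>0$, the Hessian $\sum_{i\in S}\xi_i\sigma''(w\cdot x_i)x_ix_i^\top$ has rank $r>d/2$.

We use stationary phase with parameters [9, Theorems 7.7.1 and 7.7.6]. Locally and uniformly in the parameters, an oscillatory integral decays faster than any power near a non-critical point. It is $O(|\xi|^{-r/2})$ near a critical point that is non-degenerate in $r$ variables. Treat the other $d-r$ variables and $\xi/|\xi|$ as parameters. Compactness and a partition of unity give the claim. ∎

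The next lemma bounds a volume of hidden layers by a Gaussian expression in the heads, uniformly over all scales of the heads.

**Lemma B.2 (Small balls).** *Let $\Pi$ be the orthogonal projection onto a $q$-dimensional subspace of $\mathbb R^{m_0}$. For fixed $L$, uniformly in $\Pi$, $B$ and $Z$,*
$$\operatorname{vol}\{w\in W^I:\|\Pi\Phi_I(w)B-Z\|\le L\varepsilon\}\le C\psi_q(B/\varepsilon).$$

*Proof.* We may assume $Z=\Pi Z$. Let $\Xi$ have $K$ independent $N(0,\Pi)$ columns. For $X=\Pi X$, the indicator of $\|X\|\le L\varepsilon$ is at most
$$Ce^{-\|X\|^2/2\varepsilon^2}=C\,\mathbb Ee^{\mathrm i\operatorname{tr}(\Xi^\top X)/\varepsilon}.$$
Majorize $1_W$ by a non-negative $\chi\in C_c^\infty$, and let $b_j$ be the rows of $B/\varepsilon$. The integral over $w$ factorizes. By Lemma B.1(ii), the volume is at most
$$C\,\mathbb E_\Xi\prod_j\langle\Xi b_j\rangle^{-\lambda}=C\,\mathbb E_t\mathbb E_\Xi\exp\Big(-\tfrac12\sum_jt_j|\Xi b_j|^2\Big)=C\psi_q(B/\varepsilon).\qquad∎$$

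**Lemma B.3 (Integrability).** *Let $B$ range over $l\times K$ matrices, and let $p>0$.*

*(i) If $qp>l+K-1$ and $\lambda p>K$, then $\int_{\mathbb R^{l\times K}}\psi_q(B)^p\,dB<\infty$.*

*(ii) If $l\ge qp+K+Kq/\lambda$, then $\int_{[-R,R]^{l\times K}}\psi_q(B/\varepsilon)^p\,dB\le C\varepsilon^{Kqp}$.*

*Proof.* (i) For positive definite $H$ and $\nu>K$,
$$\int_{\mathbb R^K}\det(H+vv^\top)^{-\nu/2}dv=C_\nu(\det H)^{-(\nu-1)/2}.$$
Integrating one row at a time shows that $\det(\mathrm{Id}+B^\top B)^{-qp/2}$ is integrable.

The least integer $k_j\ge0$ with $t_j\ge4^{-k_j}$ equals $k$ with probability at most $C2^{-\lambda k}$. Hence
$$\psi_q(B)\le C\sum_{k_1,\dots,k_l\ge0}2^{-\lambda\sum_jk_j}\det\big(\mathrm{Id}+B^\top\operatorname{diag}(4^{-k_j})B\big)^{-q/2}.$$
After rescaling the rows, the $p$-th power of each term has integral $C2^{-(\lambda p-K)\sum_jk_j}$. Sum the terms using Minkowski's inequality if $p\ge1$, and subadditivity of $x^p$ if $p<1$.

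(ii) Let $N=\lfloor qp\rfloor+K$, and let $\tau$ be the $N$-th largest $t_j$. Then $\Pr(\tau\le x)\le Cx^{(l-N+1)\lambda/2}$. Since $(l-N+1)\lambda>Kq$, we get $\mathbb E\tau^{-Kq/2}<\infty$. Keeping only the rows with the $N$ largest $t_j$ gives
$$\psi_q(B/\varepsilon)\le C\varepsilon^{Kq}\max_{|S|=N}\det(B_S^\top B_S)^{-q/2}.$$
For a standard Gaussian $B_S$, this determinant is a product of independent variables $\chi^2_N,\dots,\chi^2_{N-K+1}$. Since $N-K+1>qp$, its power $-qp/2$ is locally integrable. ∎

The next lemma shows that a head loses volume unless it is a teacher head. The square-root scale for coinciding neurons is familiar from overfitted mixtures [5].

**Lemma B.4 (One head).** *Let $m>7sd$. For all $a\in[-R,R]^h$,*
$$\operatorname{vol}\{w\in W^h:|\Phi(w)a-y|\le\varepsilon\}\le C\varepsilon^{sd}\big\langle\operatorname{dist}(a,\mathcal A)/\varepsilon\big\rangle^{-d/2}.$$

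*Proof.* By compactness, it suffices to restrict $(a,w)$ to a product of balls of small radius $\delta$ around an arbitrary point $(a^0,w^0)$. We may also take $\varepsilon$ small. If $\Phi(w^0)a^0\ne y$, the restricted set is then empty. So assume $\Phi(w^0)a^0=y$, and call neuron $j$ *active* if $a^0_j\ne0$. We need two estimates.

*Separated neurons.* Let $J$ consist of at most $s+1$ neurons with distinct positions $w_j^0$. We have $\varphi(w_j)-\varphi(w_j')=(D\varphi(w^0_j)+O(\delta))(w_j-w_j')$. For small $\delta$, Lemma B.1(i) therefore gives
$$\sum_{j\in J}|a_j||w_j-w_j'|\le C\Big|\sum_{j\in J}a_j\big(\varphi(w_j)-\varphi(w_j')\big)\Big|. \tag{2}$$
Fix the neurons outside $J$. For two points of the set, the right side is at most $2C\varepsilon$. By Fubini's theorem, the volume is at most
$$C\prod_{j\in J}(\varepsilon/|a_j|)^d. \tag{3}$$

*A coinciding pair.* Let $J$ consist of $s$ active neurons at $z_1,\dots,z_s$. Let $j'\notin J$ have the same position $z$ as some $j\in J$, with $a_j^0+a^0_{j'}\ne0$. We claim that the volume is at most
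$$C\varepsilon^{sd}(\varepsilon/|a_{j'}|)^{d/2}. \tag{4}$$
Put $c=a_j+a_{j'}$, and use the volume-preserving coordinates $v=(a_jw_j+a_{j'}w_{j'})/c$ and $u=w_j-w_{j'}$. The differential of $a_j\varphi(w_j)+a_{j'}\varphi(w_{j'})$ is
$$\big(a_jD\varphi(w_j)+a_{j'}D\varphi(w_{j'})\big)dv+\frac{a_ja_{j'}}c\big(D\varphi(w_j)-D\varphi(w_{j'})\big)du .$$

Fix the neurons outside $J\cup\{j'\}$. Take two points of the set whose coordinates $u,u'$ lie in the same orthant. Then $|u|$, $|u'|$ and $|u-u'|$ are all at most $|u+u'|$. Integrate the differential along the segment between the points. Their residuals differ by
$$cD\varphi(z)(v-v')+\sum_{l\in J\setminus\{j\}}a_lD\varphi(w_l^0)(w_l-w_l')+\frac{a_ja_{j'}}{2c}D^2\varphi(z)[u+u',u-u']+O(\delta X),$$
where
$$X=|v-v'|+\sum_{l\in J\setminus\{j\}}|w_l-w_l'|+|a_{j'}|\,|u+u'|\,|u-u'| .$$
Tensors of rank at most one form a closed cone. So Lemma B.1(i) and compactness show that the sum of the explicit terms has norm at least $X/C$. For small $\delta$ we get $X\le C\varepsilon$, and in particular $|u-u'|^2\le C\varepsilon/|a_{j'}|$. Summing over orthants proves (4).

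*Case analysis.* If the active neurons occupy more than $s$ positions, (3) gives $C\varepsilon^{(s+1)d}$, which suffices. Otherwise, Lemma B.1(i) shows that they occupy exactly $z_1,\dots,z_s$, with total weight $\alpha_i$ at $z_i$.

Suppose more than $s$ neurons are active. Then some position holds two active neurons with non-zero total weight. Indeed, a position with exactly two has total weight $\alpha_i$, and a position with more holds two of the same sign. Now (4) gives $C\varepsilon^{sd+d/2}$, which suffices.

Suppose exactly $s$ neurons are active, forming the set $J$. Then $a^0=a^\iota$ for some $\iota$. Put $r=\max_{j\notin J}|a_j|$, with $r=0$ if $h=s$. The map $(a_J,w_J)\mapsto\Phi_J(w)a_J$ has injective derivative at the center. So if the set is non-empty, then $|a-a^\iota|\le C(\varepsilon+r)$. For $r\le\varepsilon$, use (3) with $J$. For $r>\varepsilon$, let $j'$ attain $r$. Use (4) if $w_{j'}^0$ is a teacher neuron, and (3) with $J\cup\{j'\}$ otherwise. ∎

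Let $P_\varepsilon(A)$ be the volume of those $(w^1,\dots,w^K)$ for which every hybrid hidden layer $\tilde w$ satisfies $\|\Phi(\tilde w)A-y\mathbf 1^\top\|\le\varepsilon$. Let $Q$ be the set of rows of $A$ with norm greater than $\sqrt\varepsilon$.

**Lemma B.5 (Populations).** *For any label vector and any slice sizes,*
$$P_\varepsilon(A)\le C\Lambda_{m_0}(A/\varepsilon). \tag{5}$$
*For the teacher's labels and $m_0>7sd$, also*
$$P_\varepsilon(A)\le C\varepsilon^{Ksd}\Lambda_{m_0-sd}(A_{Q^c}/\varepsilon), \tag{6}$$
$$P_\varepsilon(A)\le C\varepsilon^{Ksd}\langle\rho(A)/\varepsilon\rangle^{-Kd/2}. \tag{7}$$

*Proof.* Every $w^k$ satisfies the *full constraint* $\|\Phi(w^k)A-y\mathbf 1^\top\|\le\varepsilon$. Compare $w^1$ with the hybrid that takes only slice $c$ from $w^k$. This gives, for $k\ge2$, the *slice constraints*
$$\|\Phi_{I_c}(w^k)A_{I_c}-\Phi_{I_c}(w^1)A_{I_c}\|\le2\varepsilon,\qquad c=1,\dots,g .$$

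*Proof of (5).* Given $w^1$, Lemma B.2 bounds the volume available to each other $w^k$ by $C\prod_c\psi_{m_0}(A_{I_c}/\varepsilon)$. For $w^1$, fix all slices but slice $c$ and apply Lemma B.2 to the full constraint. This gives $C\psi_{m_0}(A_{I_c}/\varepsilon)$ for every $c$, and hence also the geometric mean of these bounds. The total exponent of each slice is $K-1+1/g=\kappa$.

*Proof of (6).* We refine the bound for each hidden layer $w=w^k$. We may take $\varepsilon$ small, since $\Lambda$ is bounded below on bounded sets. Localize $(a^1,w)$ as in Lemma B.4. Every relevant neighborhood has a set $J$ of $s$ active neurons at distinct positions, and $J\subset Q$.

Fix $w_{Q\setminus J}$. The neurons outside $Q$ contribute $O(\sqrt\varepsilon)$ to the output. By (2) and the full constraint, all feasible $w_J$ lie within $C\sqrt\varepsilon$ of one feasible point $w_J'$.

Choose a subspace of $\mathbb R^{m_0}$ of dimension $m_0-sd$ that is orthogonal to the ranges of $D\varphi(w_j')$ for $j\in J$. Its projection $\Pi$ satisfies
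$$\Pi\varphi(w_j)=\Pi\varphi(w'_j)+O(\varepsilon),\qquad j\in J .$$
After projection, the full and slice constraints become constraints on $w_{Q^c}$ alone, with fixed shifts and tolerance $C\varepsilon$. Apply Lemma B.2 to them as in the proof of (5).

Once $w_{Q^c}$ is also fixed, (2) confines $w_J$ to volume $C\varepsilon^{sd}$. Integrating over $w_{Q\setminus J}$ costs a constant. Multiplying the bounds for the $K$ hidden layers proves (6).

*Proof of (7).* The full constraint implies $|\Phi(w^k)a-y|\le\varepsilon$ for every $a$ in the convex hull of the heads. By Lemma B.4, it suffices to find such an $a$ with $\operatorname{dist}(a,\mathcal A)\ge\rho(A)/C$.

Fix $r_0>0$ smaller than a third of the distance between any two points of $\mathcal A$. If some point of the hull is at distance at least $r_0$ from $\mathcal A$, take it, since $\rho$ is bounded. Otherwise the hull, being connected, lies within $r_0$ of a single $a^\iota$. Then take the head farthest from $a^\iota$. ∎

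### B.3 Proof of Theorem 2

Let $m_0=\lceil(1+2\gamma)h/M+5sd/\gamma\rceil\le m$. The hypotheses give $d\ge200$ and
$$10sd\le m_0\le d^2/15+d^2/20+1\le d^2/8 .$$
Put $p=(1-\gamma)\kappa\ge K/4$, so that $\lambda p>K$. Since $(1+2\gamma)(1-\gamma)\ge1$,
$$(m_0-sd)\,p\ \ge\ h/g+9sdK/4\ >\ h/g+K-1 .$$
Apply Lemma B.3(i) to each slice. It shows that $\Lambda_{m_0-sd}^{1-\gamma}$, and hence $\Lambda_{m_0}^{1-\gamma}$, is integrable for every set of rows.

**Step 1: Integration over the heads.** Put $N=K(h+sd)$. We show that
$$\int(\varepsilon+\rho(A))^2P_\varepsilon(A)\,dA\le C\varepsilon^{N+2}. \tag{8}$$

First consider the region $|Q|>20s/\gamma$. Let $\nu=5sd/\gamma$, so that $\nu\le m_0$ and $\nu<\lambda|Q|$. For positive semidefinite $H_c$ we have $\prod_c\det(\mathrm{Id}+H_c)\ge1+\sum_c\operatorname{tr}H_c$. Therefore
$$\prod_c\psi_{m_0}(A_{I_c}/\varepsilon)\le\mathbb E\Big(1+\varepsilon^{-1}\sum_{j\in Q}t_j\Big)^{-\nu/2}\le C\varepsilon^{\nu/2}.$$
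By (5), this region contributes at most
$$C\varepsilon^{\gamma\kappa\nu/2}\int\Lambda_{m_0}(A/\varepsilon)^{1-\gamma}dA\le C\varepsilon^{5Ksd/4+Kh}\le C\varepsilon^{N+2}.$$

Next, fix $Q$ with $|Q|\le20s/\gamma$, and fix the injection $\iota$ that attains $\rho(A)$. There are finitely many choices. Multiply (6) to the power $1-\gamma$ by (7) to the power $\gamma$. The integrand of (8) is then at most
$$C\varepsilon^{Ksd+2}\,\big\langle\|A_Q-a_Q^\iota\mathbf 1^\top\|/\varepsilon\big\rangle^{2-\gamma Kd/2}\,\Lambda_{m_0-sd}(A_{Q^c}/\varepsilon)^{1-\gamma}.$$
We have $\gamma Kd/2-2\ge25Ks/\gamma-2>K|Q|$. So integration over $A_Q$ contributes $C\varepsilon^{K|Q|}$. Integration over $A_{Q^c}$ contributes $C\varepsilon^{K(h-|Q|)}$. This proves (8).

**Step 2: The hidden layers.** Consider the map $(u_1,\dots,u_s)\mapsto\sum_i\alpha_i\varphi(u_i)$ on $W^s$. The $\alpha_i$ are distinct, so by Lemma B.1(i) it equals $y$ only at $u=z$. Its derivative there is injective. By compactness,
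$$\max_i|u_i-z_i|\le C\Big|\sum_i\alpha_i\varphi(u_i)-y\Big| .$$
Apply this to $u_i=w^k_{\iota(i)}$, where $\iota$ attains $\rho(A)$. Every population counted by $P_\varepsilon(A)$ then has $\mathcal D\le C(\varepsilon+\rho(A))$.

**Step 3: The Gibbs measure.** If $U\le\varepsilon^2$, every hybrid has residual at most $C\varepsilon$. This remains true for a finer partition, whose hybrids include ours. By Steps 1 and 2,
$$V(\varepsilon):=\int_{U\le\varepsilon^2}\mathcal D^2\,d\boldsymbol\theta\le C\varepsilon^{N+2}.$$
Since $V$ is bounded, this holds for all $\varepsilon>0$. Hence
$$\int\mathcal D^2e^{-U/T}d\boldsymbol\theta=\int_0^\infty e^{-t}\,V(\sqrt{tT})\,dt\le CT^{N/2+1}.$$
The populations with $\mathcal D\le\sqrt T$ have volume at least $T^{N/2}/C$. They satisfy $U\le CT$ for every partition. So the normalizing constant is at least $T^{N/2}/C$. Dividing, and using $\mathrm{err}\le C\mathcal D$, proves the theorem. ∎

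### B.4 Proof of Theorem 3

**Part (i).** Write $\mathbf w=(w^1,\dots,w^K)$. Let $\tilde w^{c,k}$ be $w^1$ with slice $c$ taken from $w^k$. Stack $\Phi(w^1)$ and the matrices $\Phi(\tilde w^{c,k})-\Phi(w^1)$, for $c\le g$ and $k\ge2$, into a matrix $\Psi(\mathbf w)\in\mathbb R^{Mm\times h}$. Put $\mathbf y=(y,0,\dots,0)$.

The matrix $\Phi$ of any hybrid is the first block plus a sum of other blocks. Each other block is a difference of two such matrices. So $U$ is within constant factors of $\|\Psi A-\mathbf y\mathbf 1^\top\|^2$.

*An integrable weight.* Multiplying the hypothesis by $\kappa\ge\max(1,K/2)$ gives
$$h/g-s\ge m\kappa+K+Km/\lambda .$$
Apply (5) with zero labels and $m_0=m$, and then Lemma B.3(ii) to each slice with $q=m$ and $p=\kappa$. This yields
$$\operatorname{vol}\{(A,\mathbf w):\|\Psi A\|\le\varepsilon\}\le C\varepsilon^{KMm}.$$
For fixed $\mathbf w$, the singular value decomposition shows that the set of such $A$ has volume at least
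$$\varepsilon^{KMm}\det(\varepsilon^2\mathrm{Id}+\Psi\Psi^\top)^{-K/2}/C .$$
By monotone convergence, $G(\mathbf w)=\det(\Psi\Psi^\top)^{-K/2}$ is integrable.

The same argument applies after deleting any $s$ neurons. So the remaining $h-s$ columns of $\Psi$ already have full row rank for almost every choice of their neurons.

*The normalizing constant.* Place the teacher neurons at common positions $\iota$ in all models. Choose the other neurons in the interior of $W$ so that $\Psi$ has full row rank. Then $\Psi a^\iota=\mathbf y$.

For all nearby $\mathbf w$, the equation $\Psi a=\mathbf y$ has a solution near $a^\iota$, which is interior to the box. Hence $\int e^{-U/T}d\boldsymbol\theta\ge T^{KMm/2}/C$ for $T\le1$.

*Conclusion.* The singular value decomposition also gives $\int e^{-U/T}dA\le CT^{KMm/2}G(\mathbf w)$. For $T\ge1$, the density of $\pi_{K,T}$ is uniformly bounded. So for every $T>0$, the marginal density of $\mathbf w$ is at most $C(1+G)$.

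Let $e(\mathbf w)$ be the least error attainable by any head in $[-R,R]^h$ on the averaged hidden layer $\bar w$. For almost every $\mathbf w$, no $\bar w_j$ is a teacher neuron. Then $e(\mathbf w)>0$, by analyticity and the linear independence shown in the proof of Lemma B.1(i). Since $\mathrm{err}\ge e$, dominated convergence gives
$$\sup_T\pi_{K,T}(\mathrm{err}\le\delta)\le C\int_{e\le\delta}(1+G)\,d\mathbf w\longrightarrow0 .$$

**Part (ii).** Here constants do not depend on $h$. For $\theta$ uniform on the box, put $Y=(F_\theta(x_i))_{1\le i\le m}$ and $Y_0=F_\theta(x_0)$. The vector $(Y,Y_0)$ is a sum of $h$ independent, identically distributed, bounded and centered vectors.

Apply Lemmas B.2 and B.3(ii) to the $m+1$ inputs, with $K=p=1$. For one sufficiently large width, every ball of radius $\varepsilon$ has probability at most $C\varepsilon^{m+1}$. So that sum has a bounded density, and so do its marginals.

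The local limit theorem [3, Theorem 19.1] states that, when some partial sum has a bounded density, the densities of the normalized sums converge uniformly to the Gaussian density. For large $h$ it gives three bounds:

- The density of $(Y,Y_0)$ is at most $Ch^{-(m+1)/2}$.
- The density of $Y_0$ is at most $Ch^{-1/2}$.
- The density of $Y$ is at least $h^{-m/2}/C$ on the ball $|Y-y|\le\sqrt h$.

The measure $\pi_{1,T}$ reweights the uniform law by $e^{-|Y-y|^2/2\tau^2}$, where $\tau^2=mT$. If $\tau\le\sqrt h$, the event in the theorem has weight at most $C\delta\,\tau^mh^{-m/2}$, and the total weight is at least $\tau^mh^{-m/2}/C$. If $\tau>\sqrt h$, the event has weight at most $C\delta$, and the total weight is at least $1/C$. In both cases the ratio is at most $C\delta$. ∎
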